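# Replicability under Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

For one-shot statistical problems, differential privacy and replicability are equivalent up to a quadratic change in sample complexity (Bun et al., STOC'23). Many private mechanisms, however, are interactive: they answer each query of an analyst before seeing the next. The known reduction does not cover them, because it samples the whole output at once. Banihashem et al. (2026) showed that this obstacle is real: answering $k$ problems in sequence can multiply the replicable sample complexity by $k^2$.

We determine the worst-case cost of making an interactive private mechanism replicable. Every private mechanism that holds $n$ records of $d$ bits and runs for $k$ rounds can be simulated, to any constant total variation error, by a $\rho$-replicable mechanism with
$$\widetilde O\big(n^2\min\{k,\;n^2d\}/\rho^2\big)$$
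samples. The cost stays bounded as $k\to\infty$, and the analyst is never rewound. We prove a matching lower bound when $k\ge n^2$ and $d$ is at least logarithmic. Thus the equivalence survives interaction for records of polynomial length, and it fails by an exponential margin for unrestricted records.

The main tool is an *online correlated sampling* theorem. A random process that is close to one of $2^K$ public processes can be sampled without lookahead, so that two parties disagree with probability about $\sqrt K$ times their Hellinger distance, whatever the length of the process.

We also settle adaptive composition on a single population. Composing $k$ adaptively chosen replicable algorithms, each using $n$ records of $d$ bits, takes $\widetilde\Theta(n\min\{k,nd\}^2/\rho^2)$ samples.

## 1 Introduction

*Replicability*, introduced by Impagliazzo, Lei, Pitassi, and Sorrell [ILPS22], asks that two runs of an algorithm with shared coins and independent samples give the same output with high probability. The most general way to obtain such algorithms is a theorem of Bun et al. [BGH+23]. It converts a differentially private (DP) algorithm with $n$ samples and finitely many outputs into a replicable one with about $n^2$ samples.

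That theorem concerns algorithms with one output. Much of differential privacy concerns a mechanism that holds a dataset while an analyst asks questions, each chosen in view of earlier answers. Adaptive composition, the sparse vector technique, and private multiplicative weights all have this form. The conversion of [BGH+23] applies correlated sampling to the distribution of the entire output. In an interaction, that distribution depends on questions that have not been asked yet.

Banihashem, Bateni, Esfandiari, Goudarzi, and Hajiaghayi [BBE+26] isolated this difficulty. They showed that $k$ replicable algorithms with $n$ samples each can be composed with $\widetilde O(nk)$ samples when all are known in advance. When they arrive one at a time, on distributions that may change, $\Omega(nk^2)$ samples are needed. They also observed that the stability analysis in their upper bound tolerates adaptivity, and that only the final correlated sampling step does not. This raises a question about the equivalence itself.

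> **Question.** Can every interactive private mechanism be made replicable, at a cost that does not grow with the number of rounds?

We show that it can, and we find the optimal cost. The answer depends on the length $d$ of a record, a parameter that plays no role in the one-shot theorem.

Our contributions are the following.

- We convert every interactive private mechanism into a replicable one with $\widetilde O(n^2\min\{k,n^2d\}/\rho^2)$ samples. The proof rests on an online correlated sampler whose guarantee does not depend on the number of rounds.
- We show that this bound is tight. In particular, there is a problem that is solvable privately with $O(\sqrt{\log k})$ samples and needs $\widetilde\Omega(k)$ samples replicably.
- We show that on one population, the quadratic cost of adaptive composition stops at $k\approx nd$. Beyond that point, the dependence on $k$ is polylogarithmic.

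## 2 Our Results

### 2.1 From Privacy to Replicability

All mechanisms below draw one sample from one distribution on $\{0,1\}^d$. Section 4 gives the formal model.

**Theorem 1 (Main Theorem).** *Let $\rho,\beta\in(0,1/2)$. For all $n,d,k$ there is*
$$m=\min\left\{O\Big(\frac{n^2k}{\rho^2}\Big),\ \ \frac{n^4d}{\beta^5\rho^2}\,\mathrm{polylog}\Big(\frac{nd}{\beta\rho}\Big)\right\}$$
*with the following property. Let $\mathcal M$ be a $k$-round $(1,\delta)$-DP mechanism with $n$ samples and a finite answer set, where $\delta\le n/m$. Then there is a $\rho$-replicable mechanism with $m$ samples whose transcript is within total variation distance $\beta$ of that of $\mathcal M$, for every distribution and every analyst.*

Since the transcript itself is simulated, every accuracy guarantee of $\mathcal M$ with respect to the distribution carries over, with $\beta$ added to the failure probability.

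**Why sampling round by round is not enough.** After subsampling, two runs of $\mathcal M$ have transcript distributions at Hellinger distance $h\approx n/\sqrt m$. Applying correlated sampling in each round makes them disagree with probability $O(\sqrt k\,h)$. This gives the first bound in Theorem 1, which is the easy one. The factor $\sqrt k$ appears when the difference between the runs is spread evenly over the rounds. The second bound comes from the next theorem, in which a *process* is any rule for answering queries at random.

**Theorem 2 (Online correlated sampling).** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $K\ge1$ be an integer, let $\mathcal E$ be a nonempty set of at most $2^K$ processes, let $\xi\in(0,1/2)$, and let $\Lambda\ge C_0\log^5(K/\xi)$. There is a sampler that is given a process and shared coins, and answers each query before receiving the next. For every deterministic analyst and all processes $P,P'$:*

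*(a) Its transcript on input $P$ is within total variation distance*
$$C_0\Big(\Lambda^{-1/2}+\Lambda\min_{E\in\mathcal E}h^2(P,E)+\xi\Big)$$
*of the transcript of $P$.*

*(b) Its transcripts on inputs $P$ and $P'$ differ with probability at most*
$$C_0\big(\sqrt{\Lambda K}\,\log^3(2K)\,h(P,P')+\xi\big).$$

*Here $h$ is the Hellinger distance between transcript distributions against this analyst.*

**Our approach.** We first reduce to processes that emit slightly biased signs. A learner predicts the bias of $P$ from the biases of the processes in $\mathcal E$, and it updates with probability $L$ times its squared error. It makes $O(K)$ updates and has total squared error $O(K/L)$. We could draw the signs from its predictions and synchronize only its updates. The runs would then disagree with probability about $\sqrt{KL}\,h$. Accuracy needs $L\gtrsim K$, so this loses a factor of $K$.

To reach $\sqrt K$, we run learners with rates $L_j\approx4^j$ and combine them through random on/off flags. Learner $j$ is used only when the first $j$ flags are all on, which happens about a $2^{-j}$ fraction of the time. Its contribution is amplified to compensate. Each amplification factor is the inverse *posterior* probability that a flag is on. As a result, the signs are distributed as if the best learner were used all the time.

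While a learner is not needed, its updates stay hidden. When it returns, the runs synchronize the whole hidden stretch at once, which costs only the square root of the accumulated squared Hellinger distance. Flag $i$ is redrawn about $K/4^i$ times, so these stretches come in a logarithmic number of scales. For learner $j$ at scale $s$, there are about $2^{s-j}K/4^s$ stretches, and they carry squared distance about $2^{s-j}4^jh^2$ in total. By Cauchy–Schwarz, each scale costs about $\sqrt K\,h$.

**The converse.** The other direction follows from known techniques, and we include it for completeness.

**Proposition 3.** *Every $k$-round $\rho$-replicable mechanism with $n$ samples can be simulated, to total variation distance $10\rho+\delta$, by a $(1,\delta)$-DP mechanism with $O(n\log(k/\delta))$ samples, for any $\delta\in(0,1/2]$.*

### 2.2 A Matching Lower Bound

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $0<\rho\le1/100$, $0<\delta\le1/2$, $n\ge C\sqrt{\log(1/\delta)}$, $k\ge n^2$ and $d\ge C\log(n/\rho)$. Some $k$-round problem over $\{0,1\}^d$ is solved with failure probability $0.05$ by a $(1,\delta)$-DP mechanism with $n$ samples, while every $\rho$-replicable mechanism with failure probability $1/4$ needs*
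$$\Omega\left(\frac{n^2\min\{k,\,n^2d\}}{\rho^2\log^2(1/\delta)}\right)$$
*samples.*

In this range, for constant $\beta$ and inverse-polynomial $\delta$, Theorem 1 is optimal in $n,d,k$ and $\rho$ up to logarithmic factors. Consequently the exponent of $K$ in Theorem 2 is optimal too. Taking $d=k$ and $\delta=k^{-10}$ gives the exponential gap stated in the introduction.

We do not claim tightness for $k<n^2$, or in the parameter $\beta$. All our results concern sample complexity, and the constructions are not computationally efficient in general.

### 2.3 Adaptive Composition on One Population

In adaptive composition, the query in round $t$ is a $10^{-4}$-replicable algorithm $\mathcal A_t$ with $n$ samples. It solves some problem $\mathcal T_t$ with failure probability $\beta_0\le1/2$. The mechanism must return a valid solution of $\mathcal T_t$.

**Theorem 5.** *For $\rho\in(0,1/2)$, there is a $\rho$-replicable mechanism for $k$ rounds of adaptive composition over $\{0,1\}^d$ with failure probability $\rho+O(k\beta_0\log(k/\rho))$ and sample complexity*
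$$O\left(\frac{n\,(nd)^2}{\rho^2}\log^2\frac{knd}{\rho}\right).$$
*Conversely, let $\rho\le1/100$, $k\ge1600$, $n\ge C\log(1/\beta_0)$ and $d\ge C\log(n/\rho)$, for a large absolute constant $C$. Then every $\rho$-replicable mechanism with failure probability $1/4$ needs*
$$\Omega\left(\frac{n\min\{k,nd\}^2}{\rho^2\log^3(1/\beta_0)}\right)$$
*samples.*

Naive composition uses $\widetilde O(nk^2/\rho^2)$ samples [ILPS22, BBE+26], so the bounds match up to logarithmic factors in both regimes. Our upper bound is consistent with the lower bound of [BBE+26], whose adversary introduces a new distribution in every round.

### Organization

Section 3 reviews earlier work, and Section 4 fixes the model. Section 5 proves Theorems 1 and 2. Section 6 proves the lower bounds, and Section 7 proves the upper bound of Theorem 5. Section 8 contains three short deferred proofs.

## 3 Related Work

**Privacy and replicability.** Ghazi, Kumar, and Manurangsi [GKM21] showed how to obtain privacy from replicability. Bun et al. [BGH+23] proved the one-shot equivalence and showed that its quadratic overhead is necessary. Kalavasis et al. [KKMV23] obtained related equivalences for learning. If the analyst's strategy is known, an interaction is a one-shot algorithm and these results apply. Our mechanisms see only the queries that are actually asked.

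**Composition and interaction.** The closest work is [BBE+26], described above. Hopkins et al. [HIK+24] study replicable estimation of many coins. Ahmadi, Bhandari, and Blum [ABB24] study replicable online learning, where new data arrive in each round. Within privacy, the difference between offline and online queries is studied in [BSU17, NTU26].

**Techniques.** We build on several existing ideas.

- Our learners run weighted majority [LW94] on medians. Updating a public hypothesis only when it errs is the idea behind the median mechanism [RR10] and private multiplicative weights [HR10]. Section 7 is a direct replicable adaptation of the latter.
- The gain from coupling many steps at once goes back to Raz [Raz08].
- Reweighting rarely used correction terms is the principle of randomized multilevel estimators [RG15]. Here we need to preserve the law of a whole process, which is why the weights are posterior probabilities.
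- Lemma 2 is a standard consequence of the theory of Hellinger processes [JS03].
- Our lower bound accumulates the one-coin argument of [ILPS22] over rounds, as [BBE+26] does. To fit many coins into short records, it adds a soft-covering argument in the spirit of [Wyn75].

## 4 Preliminaries

**Interaction.** A mechanism receives a sample $S\sim D^m$ and coins $r$. In round $t\le k$, an analyst sends a query $q_t$ that may depend on $y_1,\dots,y_{t-1}$, and the mechanism replies with an answer $y_t$. The analyst may know $D$, but learns about $S$ and $r$ only through the answers. By conditioning on its coins, we take the analyst to be deterministic. The *transcript* is then determined by $(y_1,\dots,y_k)$.

**Definition 1 (Interactive problem).** A problem is a set of triples consisting of a distribution, an analyst, and a set of valid transcripts. A mechanism solves it with failure probability $\beta$ if, for each triple, its transcript is valid with probability at least $1-\beta$.

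**Definition 2 (Replicability and privacy).** A mechanism is *$\rho$-replicable* if, for every $D$ and every analyst, two runs with independent samples and the same coins have equal transcripts with probability at least $1-\rho$. It is *$(\varepsilon,\delta)$-DP* if, for every analyst and all datasets differing in one record, the two transcript distributions $\mu,\mu'$ satisfy $\mu(O)\le e^\varepsilon\mu'(O)+\delta$ for all events $O$.

**Processes.** A process assigns a distribution on a finite answer set to each history $(q_1,y_1,\dots,q_t)$. A mechanism with a fixed dataset defines a process, namely the conditional law of its next answer. On histories of probability zero we choose this law arbitrarily. Once the analyst is fixed, we use the same letter for a process and its transcript distribution.

**Hellinger distance.** We write
$$h^2(\mu,\mu')=\tfrac12\sum_v\big(\sqrt{\mu(v)}-\sqrt{\mu'(v)}\big)^2=1-\sum_v\sqrt{\mu(v)\mu'(v)}.$$
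The function $h$ is a metric that does not increase under randomized maps. Its square is convex, and $h^2\le\mathrm{TV}\le\sqrt2\,h$. Suppose two laws of a pair have first marginals $\mu,\mu'$ and conditional laws $\nu_v,\nu'_v$. Expanding the definition shows that their squared distance equals
$$h^2(\mu,\mu')+\sum_v\sqrt{\mu(v)\mu'(v)}\;h^2(\nu_v,\nu'_v).\tag{1}$$

**Correlated sampling** [Bro97, Hol07]. For each finite set there is a map $\mathrm{CS}$ such that $\mathrm{CS}(\mu,r)$ has law $\mu$, and $\Pr_r[\mathrm{CS}(\mu,r)\ne\mathrm{CS}(\mu',r)]\le2\,\mathrm{TV}(\mu,\mu')$.

## 5 From Privacy to Replicability

We first derive Theorem 1 from Theorem 2. For a dataset $S$ with at least $n$ records, let $P_S$ be the process that runs $\mathcal M$ on a random ordered subsample of $n$ records, drawn without replacement. Let $P_D$ be the transcript distribution of $\mathcal M$ on a sample from $D^n$, so that $\mathbb E_SP_S=P_D$. The next lemma is proved in Section 8.

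**Lemma 1.** *Let $S,S'\sim D^M$ be independent, where $M\ge n$ and $\delta\le n/M$. For every analyst,*
$$\mathbb E\,h^2(P_S,P_D)\le\mathbb E\,h^2(P_S,P_{S'})\le3n^2/M.$$

*Proof of Theorem 1.* For the first bound, draw each answer from $P_S$ by correlated sampling with fresh shared coins. The transcript has law exactly $P_D$.

Fix $S,S'$, and let $h_t$ be the distance between the two laws of answer $t$ after a common prefix. Both runs reach a given prefix with probability at most the geometric mean of its two probabilities. Iterating (1) therefore gives
$$\sum_t\mathbb E\big[h_t^2\,\mathbf 1\{\text{the runs agree before round }t\}\big]\le h^2(P_S,P_{S'}).$$
By Cauchy–Schwarz, the runs disagree with probability at most $2\sqrt{2k}\,h(P_S,P_{S'})$. By Lemma 1, $m=\lceil24n^2k/\rho^2\rceil$ suffices.

For the second bound, set
$$\xi=\frac{\min\{\beta,\rho\}}{3C_0},\qquad \Lambda=\frac{C_1}{\beta^2}\log^5\frac{nd}{\beta\rho},\qquad N=\Big\lceil\frac{36C_0\Lambda n^2}{\beta}\Big\rceil,\qquad K=Nd.$$
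For a large enough constant $C_1$, we have $\Lambda\ge C_0\log^5(K/\xi)$ and $C_0\Lambda^{-1/2}\le\beta/3$. Let $\mathcal E$ consist of the processes $P_T$ for all $2^K$ datasets $T$ with $N$ records. The mechanism runs the sampler of Theorem 2 on $P_S$, where $S$ has size
$$m=\big\lceil12C_0^2\,\Lambda K n^2\log^6(2K)/\rho^2\big\rceil.$$
This is of the claimed order, and $m\ge N$.

**Replicability.** By Theorem 2(b), Lemma 1 and Jensen's inequality, two runs differ with probability at most $\rho/2+\rho/3$.

**Accuracy.** Fix $D$ and the analyst, and let $T\sim D^N$. Lemma 1 and the triangle inequality through $P_D$ give
$$\mathbb E\min_{E\in\mathcal E}h^2(P_S,E)\le\mathbb E\,h^2(P_S,P_T)\le12n^2/N.$$
Averaging Theorem 2(a) over $S$, the transcript is within $\beta/3+\beta/3+\beta/3$ of $P_D$. ∎

The rest of this section proves Theorem 2. We fix the analyst for the analysis only. The construction does not depend on it. Set
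$$J=5K,\qquad I=\lceil\log_4J\rceil,\qquad L_j=\Lambda4^j\ \ (0\le j\le I),\qquad \gamma=\frac1{8I},\qquad \kappa=\frac1{100\sqrt{\Lambda J}}.$$
Note that $I\ge2$, that $J\le4^I<4J$, and that $\sum_jL_j\le27\Lambda K$.

### 5.1 Reduction to Weakly Biased Signs

Encode each answer as a string of signs, and repeat each sign many times. Then flip each copy independently with probability $(1-\kappa)/2$. For any $\zeta>0$, enough repetitions allow all $k$ answers to be decoded correctly with probability $1-\zeta$.

Replace each process by the following sign process. In each round it draws an answer given the decoded history, and emits a noisy encoding of that answer. The analyst receives the decoded answer.

The law of the signs is within total variation distance $\zeta$ of the noisy encoding of the original transcript. The decoded transcript is within $\zeta$ of the original one. Hence Hellinger distances grow by at most $2\sqrt\zeta$. For small enough $\zeta$, these losses add only $O(\xi)$ to the bounds of Theorem 2.

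It therefore suffices to treat processes that emit a fixed number of signs $\sigma_1,\sigma_2,\dots$. In the rest of Section 5, $t$ indexes signs, and we call each index a *step*. The *drift* of a process at step $t$ is the conditional mean of $\sigma_t$ given the earlier signs. It lies in $[-\kappa,\kappa]$, and it can be computed from the earlier signs and the queries already received. We write $p_t,p'_t,e_t$ for the drifts of $P,P',E$. The following lemma is proved in Section 8.

**Lemma 2.** *For any two sign processes $P$ and $E$,*
$$\mathbb E_P\min\Big\{1,\sum_t(p_t-e_t)^2\Big\}\le18\,h^2(P,E).$$

### 5.2 The Sampler

We first describe a random system with some hidden variables. We then explain how to generate its public part with shared coins.

**Learners.** For $0\le j\le I$, learner $j$ keeps a weight for each $E\in\mathcal E$, initially $1$. Its prediction $z^j_t$ is the smallest weighted median of the drifts $e_t$. At step $t$ it *updates* with probability $L_j(p_t-z^j_t)^2$. By the choice of $\kappa$, these probabilities sum to less than $1/2$.

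An update halves the weight of each $E$ with $(e_t-z_t^j)(p_t-z^j_t)\le0$. It also receives an independent *rank* in $\{0,\dots,j\}$, with $\Pr[\text{rank}\ge i]=4^{-i}$ for $i\le j$.

The learner's *log* lists the step, the sign of $p_t-z_t^j$, and the rank of each update. The log and the emitted signs determine all its predictions, without reference to $P$.

**Flags.** For $0\le i<I$ we keep a flag $F_i\in\{0,1\}$ and a number $\pi_i\in[\frac12-\gamma,\frac12+\gamma]$. To *refresh* flag $i$ is to redraw $F_i$ uniformly and set $\pi_i=1/2$. All flags are refreshed at the start. At each step, define
$$b^I=z^I,\qquad b^i=z^i+\frac{F_i}{\pi_i}\big(b^{i+1}-z^i\big)\quad(i<I).\tag{2}$$
Let $s_j$ be the least $s\ge0$ such that $F_l=1$ for all $s<l<j$. Within a step, $z^j$, $b^i$ and $s_j$ always denote the values at its start.

> **Algorithm 1 (step $t$ of the system).**
>
> 1. Emit a sign $\sigma_t$ with mean $b^0$.
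> 2. Let the learners update, independently of each other and of $\sigma_t$. An update of learner $j$ is *loud* if its rank is at least $s_j$.
> 3. Each learner sends a message. The message is its whole log if it has just made a loud update or its $J$-th update, and $\bot$ otherwise.
> 4. Let $\ell$ be the largest rank of a loud update in this step, or $-1$ if there is none. Each learner $j$ sends a second message: its whole log if $s_j\le\ell$, and $\bot$ otherwise.
> 5. Refresh all flags $i\le\ell$. For each other flag, set
> $$\pi_i\leftarrow\pi_i+\frac{\sigma_t(1-\pi_i)(b^{i+1}-z^i)}{1+\sigma_tb^{i+1}}.\tag{3}$$
> If the result is outside $[\frac12-\gamma,\frac12+\gamma]$, say that flag $i$ *escapes*, and clip $\pi_i$ to this interval.
> 6. If some learner has made $J$ updates, halt and set all remaining signs to $+1$.

A product of $l\le I$ factors $1/\pi_i$ is at most $\frac43\,2^l$, and $|1-F_i/\pi_i|\le\frac32$. Unrolling (2) therefore gives
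$$|b^i-p_t|\le\sum_{j=i}^I2^{j-i+1}\,F_i\cdots F_{j-1}\,|z^j-p_t|.\tag{4}$$
In particular $|b^i|\le1/4$, so the algorithm is well defined.

The *public record* consists of the signs, the flags $F_i$, and the messages. A learner *publishes* when it sends its log. We regard the empty logs as published at the start.

**Lemma 3.** *The system has the following properties.*

*(a) The value $s_j$ changes only at the end of a step in which learner $j$ publishes.*

*(b) The drift $b^0$ is a function of the public record, and this function does not depend on $P$.*

*(c) Given the public record, the logs are independent. The conditional law of a log changes only through that learner's update in line 2 and through conditioning on its own messages.*

*Proof.* The value $s_j$ can change only if a flag of index at least $s_j$ is refreshed. In that case $\ell\ge s_j$, so learner $j$ publishes in line 4. This proves (a).

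For (b), let $a$ be the least index with $F_a=0$, or $a=I$ if there is none. Every learner $j\le a$ has $s_j=0$. By (a), this has been true since its last publication, so any later update would have been loud. Its current log is therefore its last published log.

Refreshing a flag also refreshes all lower flags. Hence $b^a=z^a$ has held since the last refresh of flag $a-1$. By (2) and (3), the values of $\pi_{a-1}$ and $b^{a-1}$ since that refresh are determined by the public record. That period contains the period since the last refresh of flag $a-2$. We can therefore repeat the argument down to $b^0$.

For (c), use induction over the lines of the algorithm. Given everything so far, the law of a new sign or flag depends only on the public record, so observing it does not change the conditional law of the logs. Each update and each message depends only on the public record and on one log. ∎

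**The sampler** generates only the public record. It draws signs and flags from the shared coins, as Lemma 3(b) allows. It draws each message from its conditional law given the public record, using correlated sampling with fresh shared coins. These laws involve only present and past drifts, so the sampler is online. Its record has exactly the law of the public record of Algorithm 1.

### 5.3 The Flags Do Not Change the Law of the Signs

The *ideal system* is Algorithm 1 with one change: a flag that escapes is refreshed instead of clipped. We use it only in the analysis. It can be coupled with Algorithm 1 so that the two agree until the first escape.

Let $\mathcal G^i_t$ be the history, up to the start of step $t$, of the signs, all logs, and the flags $F_i,\dots,F_{I-1}$. Thus $\mathcal G_t^I$ contains no flags.

Whether an update of rank at least $i$ is loud depends only on flags above $i$. By downward induction on $i$, it follows that $\pi_i$ and the refresh times of flag $i$ are determined by $\mathcal G_t^{i+1}$, and that $b^i$ is determined by $\mathcal G^i_t$.

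**Lemma 4.** *At every step of the ideal system,*
$$\mathbb E[\sigma_t\mid\mathcal G^i_t]=b^i\quad(i\le I),\qquad \Pr[F_i=1\mid\mathcal G_t^{i+1}]=\pi_i\quad(i<I).$$
*Moreover, for $0\le s\le j$,*
$$\Pr[s_j=s\mid\mathcal G^I_t]\le4\cdot2^{s-j}.\tag{5}$$

*Proof.* The first identity holds for $i=0$ by definition. Assume it for some $i<I$. We prove the second identity for this $i$ by induction on $t$. It holds after every refresh.

Suppose it holds at step $t$, and put $u=b^{i+1}-z^i$. The sign has mean $z^i+u/\pi_i$ if $F_i=1$, and mean $z^i$ otherwise. Its mean given $\mathcal G^{i+1}_t$ is therefore $b^{i+1}$. By Bayes' rule, the probability that $F_i=1$ after observing $\sigma_t$ is
$$\pi_i\,\frac{1+\sigma_t(z^i+u/\pi_i)}{1+\sigma_tb^{i+1}},$$
which equals the right side of (3). The updates and the new values of higher flags have conditional laws that do not depend on $F_i$, so they leave this probability unchanged. This completes the induction on $t$. It also proves the first identity for $i+1$.

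Finally, $s_j=s$ requires $F_l=1$ for all $s<l<j$. Condition on the higher flags, and remove the lowest of these flags first. Each removal contributes a factor of at most $\frac12+\gamma$. Since $(1+2\gamma)^I\le2$, we obtain (5). ∎

**Lemma 5.** *In the ideal system, some flag escapes with probability at most $\xi$.*

*Proof.* Fix $i$, and let $u=b^{i+1}-z^i$. By (4) and Cauchy–Schwarz,
$$|u|\le\sum_{j\ge i:\,s_j\le i}2^{j-i}|z^j-p_t|,\qquad u^2\le(I+1)\sum_{j\ge i:\,s_j\le i}4^{j-i}(z^j-p_t)^2.$$
Each learner in this sum makes an update of rank at least $i$ with probability $\Lambda4^{j-i}(z^j-p_t)^2$, and such an update is loud. These events are independent, and their probabilities sum to less than $1$. So a loud update refreshes flag $i$ with probability at least $c^2u^2$, where $c^2=\Lambda/(2I+2)$.

Condition on $\mathcal G_t^{i+1}$. By Lemma 4, the increment in (3) has mean zero. Its absolute value is at most $|u|$, and $c|u|\le1$ by the choice of $\kappa$. So (3) multiplies the expectation of $\cosh(c(\pi_i-\frac12))$ by at most $1+c^2u^2$. Independently, the flag avoids a loud refresh with probability at most $1-c^2u^2$.

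Thus, starting from any refresh, this hyperbolic cosine is a supermartingale if we set it to zero at the next loud refresh and stop it at an escape. It starts at $1$. So this period ends in an escape with probability at most $2e^{-c\gamma}$.

There are at most $(I+1)J$ updates. The first escape of flag $i$ must therefore occur in one of its first $1+(I+1)J$ periods. A union bound over periods and flags gives
$$2I\big(1+(I+1)J\big)e^{-c\gamma}.$$
Since $c\gamma=\Omega(\sqrt{\Lambda/I^3})$, this is at most $\xi$ when $C_0$ is large enough. ∎

We compare the ideal system with two systems that have learners but no flags. In $\mathcal S_{\rm top}$ the signs have drift $z^I_t$, and in $\mathcal S_P$ they have drift $p_t$. Both stop as in line 6. By Lemma 4, the signs and logs of the ideal system have exactly the law $\mathcal S_{\rm top}$.

**Lemma 6.** *We have $\mathrm{TV}(\mathcal S_{\rm top},\mathcal S_P)\le\Lambda^{-1/2}$. Moreover, every function $f$ of the signs and logs with values in $[0,1]$ satisfies*
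$$\mathbb E_{\mathcal S_{\rm top}}f\le2\,\mathbb E_{\mathcal S_P}f+\xi.$$

*Proof.* Work in $\mathcal S_{\rm top}$, and put $\Delta_t=z^I_t-p_t$. The likelihood ratio with respect to $\mathcal S_P$ is $R=\prod_t(1+x_t)$, where $x_t=\sigma_t\Delta_t/(1+\sigma_tp_t)$. We have $|x_t|\le2|\Delta_t|$. The conditional mean of $x_t$ is $\Delta_t^2/(1-p_t^2)\le2\Delta_t^2$.

Let $Z\le J$ be the number of updates of learner $I$. Then
$$\mathbb E\ln R\le2\,\mathbb E\sum_t\Delta_t^2=\frac{2\,\mathbb EZ}{L_I}\le\frac2\Lambda.$$
Pinsker's inequality gives the first claim.

For the second, let $a=\sqrt{\Lambda/12}\ge1$. Since $|ax_t|\le1$, the conditional mean of $(1+x_t)^a$ is at most $1+6a^2\Delta_t^2$. Independently, the update at step $t$ multiplies the running value of $e^{-Z/J}$ by a factor with mean
$$1-(1-e^{-1/J})L_I\Delta_t^2\le1-\Lambda\Delta_t^2/2.$$
Hence $\mathbb E[R^ae^{-Z/J}]\le1$, and $\Pr[R>2]\le e\,2^{-a}\le\xi$. On the event $R\le2$, changing the measure costs at most a factor of $2$. ∎

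*Proof of Theorem 2(a).* An update halves at least half of a learner's total weight. After $J=5K$ updates, the total weight is at most $2^K(3/4)^{5K}\le2^{-K}$. So if the system halts, the weight of every $E\in\mathcal E$ has been halved at least $K$ times.

Fix $E$, and let $A=\sum_t(p_t-e_t)^2$. Learner $j$ can halve its weight at step $t$ only if $|p_t-z_t^j|\le|p_t-e_t|$. Over all learners, the expected number of halvings at step $t$ is thus at most $27\Lambda K(p_t-e_t)^2$. Count these halvings only while the partial sums of $A$ are at most $1$. By Markov's inequality and Lemma 2, the system $\mathcal S_P$ halts with probability at most
$$\Pr\nolimits_P[A>1]+27\Lambda\,\mathbb E_P\min\{1,A\}\le504\,\Lambda\,h^2(P,E).$$
Unless it halts, $\mathcal S_P$ emits a full transcript of $P$. By Lemmas 4, 5 and 6, the signs of the sampler are within $\xi+\Lambda^{-1/2}$ of those of $\mathcal S_P$. ∎

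### 5.4 The Probability of Disagreement

Run the sampler on $P$ and on $P'$ with the same coins. Let $\lambda\ge22J$ be a parameter of the analysis. At step $t$, give learner $j$ the weight
$$\lambda_{j,t}=\lambda\,2^{-j-s_j}\ge1.$$
Define two functions of the public record of the run on $P$:
$$U=8\sum_{j,t}\lambda_{j,t}L_j(p_t-p'_t)^2,\qquad V=4\sum_{j,t}\frac{\mathbf 1\{j\text{ publishes in step }t\}}{\lambda_{j,t}}.$$
Each step adds at most $4\sum_j4^j/\lambda\le22J/\lambda\le1$ to $V$.

**Lemma 7.** *The two public records differ with probability at most $3\,\mathbb E\min\{1,U+V\}$.*

*Proof.* By Lemma 3(b), the first difference must occur in a message.

*The cost of one message.* Suppose the records agree so far. Let $\mu,\mu'$ be the two laws of the next message of learner $j$, and let $w=\lambda_{j,t}$. For each $v$,
$$|\mu(v)-\mu'(v)|\le\frac{\mu(v)}{w}+(w+1)\big(\sqrt{\mu(v)}-\sqrt{\mu'(v)}\big)^2.$$
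Also $\mathrm{TV}(\mu,\mu')\le\sum_{v\ne\bot}|\mu(v)-\mu'(v)|$. So the messages differ with probability at most
$$\frac{2(1-\mu(\bot))}{\lambda_{j,t}}+8\lambda_{j,t}\,h^2(\mu,\mu').\tag{6}$$
Each learner sends two messages per step. In expectation, the first terms in (6) are therefore covered by the corresponding increments of $V$.

*A potential for the second terms.* While the records agree, let $\Phi_j$ be the squared Hellinger distance between the two conditional laws of the log of learner $j$. Once the records differ, set $\Phi_j=0$. By Lemma 3(c), we need only consider this learner's updates and messages.

Consider an update. For a fixed log, put $x=p_t-z^j_t$. The outcome is no update, a positive update, or a negative update. The square roots of their probabilities are
$$\sqrt{1-L_jx^2},\qquad \sqrt{L_j}\max\{x,0\},\qquad \sqrt{L_j}\max\{-x,0\}.$$
This vector is $\sqrt{2L_j}$-Lipschitz in $x$ on the range $L_jx^2\le1/2$. The rank has the same law in both runs. So, by (1), line 2 increases $\Phi_j$ by at most $L_j(p_t-p'_t)^2$.

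Now consider a message. It is a function of the log, and both runs send $v$ with probability at most $\sqrt{\mu(v)\mu'(v)}$. By (1), it decreases $\Phi_j$ by at least $h^2(\mu,\mu')$ in expectation.

By Lemma 3(a), the weight $\lambda_{j,t}$ changes only after a publication, when $\Phi_j=0$. The weighted potential $\lambda_{j,t}\Phi_j$ starts at zero and is nonnegative. Hence its expected total decrease is at most its expected total increase. This shows that the second terms in (6) are covered by the increments of $U$, in expectation and up to any stopping time.

*Stopping.* Let $U_t,V_t$ be the partial sums, and let $\tau$ be the last step with $U_t+V_{t-1}\le1$, or $0$ if there is none. The event $t\le\tau$ is determined before step $t$. So the records first differ by step $\tau$ with probability at most
$$\mathbb E[U_\tau+V_\tau]\le2\,\mathbb E\min\{1,U+V\}.$$
The run on $P$ continues past $\tau$ only if $U+V>1$. Adding the probability of this event proves the lemma. ∎

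*Proof of Theorem 2(b).* By Lemma 5, we may evaluate $\mathbb E\min\{1,U+V\}$ in the ideal system, at an additive cost of $\xi$.

**Bounding $V$.** Let $\omega_t=\sum_lL_l(p_t-z^l_t)^2$ be the conditional expected number of updates at step $t$. It is determined by $\mathcal G_t^I$, and $\mathbb E\sum_t\omega_t\le(I+1)J$.

Apart from its $J$-th update, learner $j$ publishes only if some update has rank at least $s_j$. Given the whole past, this has probability at most $4^{-s_j}\omega_t$. By (5), the expected contribution of learner $j$ at step $t$, given $\mathcal G^I_t$, is at most
$$4\sum_{s=0}^j\big(4\cdot2^{s-j}\big)\cdot\frac{2^{j+s}}{\lambda}\cdot4^{-s}\omega_t\le\frac{16(I+1)\,\omega_t}{\lambda}.$$
The $J$-th updates contribute at most $22J/\lambda$ in total. Summing over $j$ and $t$ gives $\mathbb EV=O(I^3J/\lambda)$.

**Bounding $U$.** We have $\lambda_{j,t}L_j=\lambda\Lambda2^{j-s_j}$. By (5), the increment of $U$ has conditional mean at most $\lambda'(p_t-p'_t)^2$ given $\mathcal G_t^I$, where $\lambda'=32(I+1)^2\lambda\Lambda$.

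Let $A=\sum_t(p_t-p_t')^2$. Stop just before the partial sums of $\lambda'A$ exceed $1$, and then apply Lemmas 6 and 2. This gives
$$\mathbb E\min\{1,U\}\le2\,\mathbb E_{\mathcal S_{\rm top}}\min\{1,\lambda'A\}\le4\lambda'\,\mathbb E_P\min\{1,A\}+2\xi\le72\lambda'h^2(P,P')+2\xi.$$

**Conclusion.** By Lemma 7, the runs differ with probability
$$O\big(I^2\lambda\Lambda\,h^2(P,P')+I^3J/\lambda+\xi\big).$$
This bound is trivially true for $\lambda<22J$, so it holds for all $\lambda>0$. Take $\lambda=\sqrt{IJ/\Lambda}\,/\,h(P,P')$, or let $\lambda\to\infty$ if the distance is zero. We obtain $O(I^{5/2}\sqrt{\Lambda J}\,h(P,P')+\xi)$, as required. ∎

## 6 Lower Bounds

Both lower bounds use one random instance, which packs about $d/\alpha^2$ coins of bias at most $\alpha$ into records of $d$ bits.

Let $\alpha\le1/2$ and $k\alpha^2\le d/10$. Independently, draw $\theta_1,\dots,\theta_k$ uniformly from $[-\alpha,\alpha]$, and draw uniformly random functions $q_1,\dots,q_k:\{0,1\}^d\to\{\pm1\}$. Define
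$$D_t(x)\ \propto\ \prod_{s\le t}\big(1+\theta_sq_s(x)\big),\qquad D=D_k.$$
The data come from $D$, and the analyst asks $q_1,\dots,q_k$ in order.

### 6.1 Packing Coins into Short Records

In the *planted experiment*, $\theta$ is drawn as above and $x_1,\dots,x_M$ are uniformly random distinct points. Given these, all values $q_t(x)$ are independent. They have mean $\theta_t$ at the chosen points and mean zero elsewhere.

**Lemma 8.** *If $x_1,\dots,x_M$ are drawn independently from $D$, then the law of $(\theta,q,x_1,\dots,x_M)$ is within total variation distance $7M2^{-0.4d}$ of the planted experiment.*

*Proof.* Fix $\theta$. Let $W(x)=\prod_t(1+\theta_tq_t(x))$, and let $\overline W$ be its average over $x$. The variables $W(x)$ are independent, with mean $1$ and second moment at most $e^{d/10}$. So $\overline W$ has variance at most $v:=2^{-d}e^{d/10}\le2^{-0.8d}$.

Relative to uniformly random functions and points, the true law has density $\overline W^{-M}\prod_iW(x_i)$. On distinct points, the planted law has density at least $\prod_iW(x_i)$. The distance is therefore at most
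$$\Pr[\text{two of the }x_i\text{ coincide}]+\mathbb E\max\{0,1-\overline W^M\},$$
where both terms refer to the true law.

The second term is at most $M\,\mathbb E|1-\overline W|\le M\sqrt v$. For the first, the event $\overline W<1/2$ has probability at most $4v$. Outside this event $D(x)\le2^{1-d}W(x)$, so collisions contribute at most $2M^2v$. The total is at most $7M\sqrt v$ when $M\sqrt v\le1$. Otherwise the claim is trivial. ∎

**Lemma 9.** *Let $\rho\le1/100$ and $B\ge10\sqrt k$. Suppose a $\rho$-replicable mechanism with $m$ samples outputs signs $y_t$ such that $\sum_ty_t\theta_t\ge\alpha B$ with probability at least $2/3$, including the randomness of the instance. Then*
$$m=\Omega\left(\min\left\{\frac{B^2}{\alpha^2\rho^2},\ \frac{\rho\,2^{0.4d}}{k}\right\}\right).$$

*Proof.* Let $\eta=28m2^{-0.4d}$. We may assume $800k\eta\le\rho$, since otherwise the second bound holds.

The answer $y_t$ is a function of the sample, the coins $r$, and $q_1,\dots,q_t$. Given $r$ and the instance, let $g_t^*$ be its mean under $D^m$, and let $g_t(\theta_t)$ be its mean under $D_t^m$. The function $g_t$ is determined by $(r,\theta_{<t},q_{\le t})$, and $\theta_t$ is independent of these.

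The derivative of $\ln D_t(x)$ in $\theta_t$ is $q_t(x)/(1+\theta_tq_t(x))$ minus its mean under $D_t$. It thus has variance at most $4$. By Cauchy–Schwarz, $g_t$ is $2\sqrt m$-Lipschitz.

*Future coins have little effect.* Apply Lemma 8 with $M=2m$, once for $k$ rounds and once for $t$ rounds. The two planted experiments agree on the first $t$ rounds. So drawing both samples from $D_t$ instead of $D$ changes the joint law of the samples, $\theta_{\le t}$ and $q_{\le t}$ by at most $\eta$.

Let $y'_t$ be the answer of the second run, and consider $(y_t-g_t(\theta_t))(y'_t-g_t(\theta_t))$. This product lies in $[-4,4]$. Its mean is zero under $D_t$, and it is $\mathbb E(g^*_t-g_t(\theta_t))^2$ under $D$. The latter is therefore at most $8\eta$. By Markov's inequality and a union bound, with probability at least $1-\rho$,
$$|g_t^*-g_t(\theta_t)|\le0.1\quad\text{for all }t.\tag{7}$$

*Replicability makes split rounds rare.* Call round $t$ *split* if $|g_t(\theta_t)|\le1/2$. Let $c_t$ be the sign of $g_t(\theta_t)$.

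With probability at least $1-10\rho$ over $r$ and the instance, some transcript has probability at least $0.9$. If (7) also holds, that transcript is $(c_1,\dots,c_k)$ and no round is split. Hence
$$\Pr[\text{some round is split}]\le11\rho.$$
The probability that such a transcript exists and the first run misses it is at most $\rho/0.9$. So, with probability at least $2/3-13\rho$, no round is split and $\sum_tc_t\theta_t\ge\alpha B$.

*Correlation forces split rounds.* Call round $t$ *live* if $g_t$ has a zero in $[-\alpha,\alpha]$. This is determined before $\theta_t$ is drawn. By the Lipschitz bound, a live round is split with conditional probability at least
$$p=\min\Big\{\frac12,\ \frac1{8\alpha\sqrt m}\Big\}.$$
In a round that is not live, $c_t$ does not depend on $\theta_t$. The sum of $c_t\theta_t$ over these rounds is thus a martingale with variance at most $k\alpha^2/3$. It exceeds $\alpha B/2$ with probability at most $4/300$.

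It follows that, with probability at least $1/2$, there are at least $B/2$ live rounds and no split round. Therefore
$$11\rho\ \ge\ p\sum_t\Pr[\text{round }t\text{ is live and no earlier round is split}]\ \ge\ pB/4.$$
Since $44\rho/B<1/2$, this gives $m\ge B^2/(352\,\alpha\rho)^2$. ∎

### 6.2 Proof of Theorem 4

Set $\alpha=1000\sqrt{\ln(1/\delta)}/n$ and $k'=\min\{k,\lfloor d/(10\alpha^2)\rfloor\}$. For large $C$, we have $\alpha\le1/2$ and $k'\ge n^2/(2\ln(1/\delta))$. Use the random instance with $k'$ rounds, and ignore any further rounds. Call a transcript valid if
$$\sum_ty_t\theta_t\ge10\alpha\sqrt{k'}.$$

**A private solution.** Let $\varepsilon_0=(8k'\ln(1/\delta))^{-1/2}$, so that $\varepsilon_0n\le1$. In round $t$, output a sign with mean $\frac{\varepsilon_0}4\sum_{i\le n}q_t(x_i)$. Each round is $(\varepsilon_0,0)$-DP. By advanced composition [DRV10], the mechanism is $(\varepsilon,\delta)$-DP with
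$$\varepsilon=\varepsilon_0\sqrt{2k'\ln(1/\delta)}+k'\varepsilon_0(e^{\varepsilon_0}-1)\le1.$$

In the planted experiment, the terms $y_t\theta_t$ are independent. Their sum has mean $k'\varepsilon_0n\alpha^2/12\ge29\alpha\sqrt{k'}$ and variance at most $k'\alpha^2/3$. By Chebyshev's inequality and Lemma 8, the mechanism fails with probability at most $0.002$ on the random instance.

Let the problem consist of the instances on which this mechanism fails with probability at most $0.05$. By Markov's inequality, they have total probability at least $0.96$.

**Replicable solutions.** A mechanism that solves this problem with failure probability $1/4$ succeeds on the random instance with probability at least $0.72$. Apply Lemma 9 with $B=10\sqrt{k'}$. Since $k'\le dn^2$ and $d\ge C\log(n/\rho)$, the first term of the minimum is the smaller one. We obtain $m=\Omega(k'/(\alpha^2\rho^2))$, which implies the stated bound. ∎

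### 6.3 Proof of the Lower Bound in Theorem 5

The mean of a $\pm1$-valued function can be estimated to within $\alpha/20$ by a $10^{-4}$-replicable algorithm with failure probability $\beta_0$ and $O(\log(1/\beta_0)/\alpha^2)$ samples [ILPS22, Theorem 2.3]. Choose $\alpha=\Theta(\sqrt{\log(1/\beta_0)/n})$ so that $n$ samples suffice. Let $k'=\min\{k,\lfloor d/(10\alpha^2)\rfloor\}$. For large $C$, we have $\alpha\le1/2$ and $k'\ge1600$. In round $t\le k'$, the analyst submits this algorithm for the function $q_t$.

Apply Lemma 8 with $M=2$ to the product $(q_t(x_1)-\theta_t)(q_t(x_2)-\theta_t)$, whose planted mean is zero. This gives
$$\mathbb E\big(\mathbb E_Dq_t-\theta_t\big)^2=O(2^{-0.4d}).$$
So, with probability at least $0.99$, every $\mathbb E_Dq_t$ is within $\alpha/20$ of $\theta_t$. By Chebyshev's inequality, $\sum_t|\theta_t|\ge0.45\,\alpha k'$ with probability at least $0.97$.

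Let $y_t$ be the sign of the mechanism's answer. If both events hold and all answers are valid, then $y_t\theta_t\ge|\theta_t|-\alpha/5$ for every $t$. Hence $\sum_ty_t\theta_t\ge\alpha k'/4$ with probability at least $2/3$. Lemma 9 with $B=k'/4$ gives $m=\Omega(k'^2/(\alpha^2\rho^2))$, since the first term of its minimum is again the smaller one. ∎

## 7 Adaptive Composition on One Population

We reduce composition to estimating means on the space of $n$-tuples of records. Consider a mechanism that uses its sample only through empirical means. Its *population run* is the run with the same coins in which true means replace the empirical ones.

**Lemma 10.** *Let $\mu$ be a distribution on a set of size $2^b$, where $b\ge1$. There is a mechanism that answers $Q$ adaptively chosen $\{0,1\}$-valued queries with $M=O(b^2\log^2(Qb/\rho)/\rho^2)$ samples and has two properties.*

*(a) With probability at least $1-\rho/4$, its transcript equals that of its population run.*

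*(b) With probability at least $1-\rho/4$, every answer of its population run is within $0.1$ of the true mean.*

*Proof.* Let $J=400b$ and $\lambda=20\ln(8(Q+J)/\rho)$. Define
$$\phi(g)=\min\{1,e^{\lambda(g-0.1)}\}.$$
The mechanism keeps a distribution $w$, initially uniform. Let $\hat\mu$ be the empirical distribution, and write $w(f)$ for the mean of $f$ under $w$.

A *test* of $f$ fires if a fresh shared uniform variable in $[0,1]$ is at most $\phi(\hat\mu(f)-w(f))$. When it fires, we multiply $w$ by $e^{f/20}$ and normalize. On a query $f$, test $f$ and then $1-f$, starting over whenever a test fires. When neither fires, answer $w(f)$. After $J$ firings, skip all further tests. There are at most $2(Q+J)$ tests in total.

For (b), call $g=\mu(f)-w(f)$ the *gap* of a test in the population run. By the choice of $\lambda$, with probability at least $1-\rho/4$ no test with gap below $1/20$ fires. By Hoeffding's lemma, every other firing decreases $\mathrm{KL}(\mu\|w)$ by at least
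$$\frac g{20}-\frac1{3200}\ge\frac1{500}.$$
This divergence starts at most $b\ln2$, so fewer than $J$ tests fire. A test with gap at least $0.1$ always fires. Hence all answers are accurate.

For (a), note that the population run is independent of the sample, and that $\ln\phi$ is $\lambda$-Lipschitz. The probability that the sample changes the outcome of a test with gap $g$ is at most
$$\phi(g)\,\mathbb E\big[e^{\lambda|\hat\mu(f)-\mu(f)|}-1\big]=\phi(g)\cdot O(\lambda/\sqrt M).$$
The last estimate follows from Hoeffding's inequality, since $M\ge\lambda^2$. The expected sum of $\phi(g)$ over all tests is the expected number of firings, which is at most $J$. So the two runs differ with probability $O(J\lambda/\sqrt M)\le\rho/4$. ∎

*Proof of the upper bound in Theorem 5.* Apply Lemma 10 to $\mu=D^n$, with $b=nd$. One sample from $\mu$ costs $n$ records.

In round $t$, draw $R=\lceil\log_2(4k/\rho)\rceil$ fresh shared seeds for $\mathcal A_t$. For each seed $r$, the map $\mathcal A_t(\cdot\,;r)$ takes at most $2^{nd}$ values, which we label by strings of $nd$ bits. Query the mean of each bit of the label of the output, and round the answers. If the resulting string labels a value $y$, query the indicator of $\mathcal A_t(\cdot\,;r)=y$. Accept $y$ if the answer is at least $0.7$. Return the first accepted value, or a fixed value if none is accepted.

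This makes at most $kR(nd+1)$ queries, which gives the stated sample complexity. By Lemma 10(a), the mechanism is $\rho$-replicable.

For correctness, consider the population run, and suppose all its answers are accurate. Call a seed *good* if some output has probability at least $0.9$ under it. Since $\mathcal A_t$ is $10^{-4}$-replicable, a seed is good with probability at least $0.999$. So every round has a good seed with probability at least $1-\rho/4$. For a good seed, the likely output is recovered and accepted.

Any accepted value has probability at least $0.6$ under its seed. By Markov's inequality, a fresh seed gives such probability to an invalid value with probability at most $2\beta_0$. Adding the two failure events of Lemma 10, the total failure probability is at most $3\rho/4+2kR\beta_0$. ∎

## 8 Omitted Proofs

### 8.1 Proof of Lemma 1

Running a $(1,\delta)$-DP algorithm on $n$ out of $M$ records, sampled without replacement, is $(\varepsilon',\delta')$-DP with $e^{\varepsilon'}=1+(e-1)n/M$ and $\delta'=\delta n/M$ [BBG18].

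Let $\mu,\mu'$ be the transcript distributions on neighboring datasets. For real numbers $x\ge y\ge0$,
$$(\sqrt x-\sqrt y)^2\le2\max\{0,x-e^{\varepsilon'}y\}+2(e^{\varepsilon'/2}-1)^2y.$$
Apply this to the larger and the smaller of $\mu(v),\mu'(v)$, and sum over $v$. We obtain
$$h^2(\mu,\mu')\le2\delta'+(e^{\varepsilon'/2}-1)^2\le3n^2/M^2.$$

Now $\mathbb E\,h^2(P_S,P_{S'})=\sum_v\mathrm{Var}\sqrt{P_S(v)}$. Let $S^{(i)}$ be $S$ with record $i$ redrawn. By the Efron–Stein inequality, this sum is at most
$$\sum_{i\le M}\mathbb E\,h^2(P_S,P_{S^{(i)}})\le3n^2/M.$$
The remaining inequality follows from the convexity of $h^2$, since $P_D=\mathbb EP_{S'}$. ∎

### 8.2 Proof of Lemma 2

Let $h_t$ be the Hellinger distance between signs with means $p_t$ and $e_t$. Then $h_t^2\ge(p_t-e_t)^2/8$. Summing over the signs from last to first shows that
$$\sum_\sigma\sqrt{P(\sigma)E(\sigma)}\,\prod_t(1-h_t^2)^{-1}=1.$$
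The product is at least $1+A/8$, where $A=\sum_t(p_t-e_t)^2$. Hence $\sum_\sigma\sqrt{P(\sigma)E(\sigma)}\,A\le8h^2(P,E)$.

Pointwise, $P\le2\sqrt{PE}+(\sqrt P-\sqrt E)^2$. Multiplying by $\min\{1,A\}$ and summing gives the bound $(16+2)\,h^2(P,E)$. ∎

### 8.3 Proof of Proposition 3

We combine the shared-coin aggregation of [GKM21] with an online stability test as in [BTT18]. We use the AboveThreshold algorithm [DR14, Section 3.6]. It compares up to $k$ adaptively chosen values of sensitivity $1$ with a threshold, and it stops at the first crossing. It is $(1,0)$-DP. With probability $1-\delta/4$, all its comparisons are correct up to $O(\log(k/\delta))$.

Run the replicable mechanism on $B=O(\log(k/\delta))$ disjoint samples with the same coins. In round $t$, consider the copies that have produced all answers released so far. Let $v_t$ be the largest number of them that agree on the next answer. Use AboveThreshold to stop permanently when $v_t$ falls below $0.75B$, and otherwise release that answer. Choose $B$ so that the comparison error is at most $0.1B$.

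For privacy, fix the analyst and two neighboring datasets. The most frequent answers coincide until the first round in which $v_t\le0.6B$ for either dataset. Up to and including that round, the values $v_t$ differ by at most $1$. If we force a stop there, the two transcripts are $(1,0)$-indistinguishable. Forcing the stop changes each of them with probability at most $\delta/4$. So the mechanism is $(1,\delta)$-DP.

For accuracy, compare with one more run that has the same coins and an independent sample, as in the phantom run of [BBE+26]. By Markov's inequality, with probability at least $1-10\rho$, at least $0.9B$ of the copies would reproduce its transcript. In that case the mechanism releases this transcript with probability at least $1-\delta/4$. ∎
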